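# An affine-scaling trust-region method with interior backtracking: two counterexamples and a short convergence proof for a safeguarded version

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun and Zhu stated that the scaled gradient tends to zero along the iterates of their nonmonotone affine-scaling trust-region method for bound-constrained equations. We show that this statement is false, for two independent reasons. The iterates can converge to a nonstationary boundary point, even for a linear system, and they can have a nonstationary accumulation point when there are no bounds. We then add one constraint to the subproblem and one inequality to the line search. For the resulting method, with bounded radii, we give a short proof of the full conclusion, assuming only continuous differentiability and a compact level set. The same proof gives conditional results for the original method.

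**Key words:** bound constraint; trust region; affine scaling; nonmonotone line search; counterexample

## 1 Introduction

This paper concerns the global convergence of a trust-region method for the system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n \mid l_i\le x_i\le u_i,\ i=1,\dots,n\}. \tag{1.1}$$

Here $-\infty\le l_i<u_i\le+\infty$, and $F$ is a continuously differentiable map from an open neighbourhood of $\Omega$ to $\mathbf R^n$.

Bellavia, Macconi and Morini [2] applied the affine scaling of Coleman and Li [3] to (1.1), and Zhu [4] combined it with interior backtracking. Sun and Zhu [1] used the minimum-scaling of Kanzow and Klug [5] in this framework, together with the nonmonotone rule of Grippo, Lampariello and Lucidi [6]. They state that the norm of the scaled gradient has lower limit zero [1, Theorem 3.1], and in fact limit zero [1, Theorem 3.2].

**These theorems cannot be proved as stated.** Example 3.1 below satisfies their hypotheses and violates both conclusions. Example 3.2 violates the second conclusion for a different reason. We therefore prove the conclusions for a method with two safeguards, under no stronger assumptions on the problem. The first safeguard gives the lower limit, and the two together give the limit. The examples show that neither can simply be omitted.

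The proof rests on one fact: the linearized decreases of all the steps are summable. It uses no multipliers, nondegeneracy condition or Lipschitz constant for the gradient. It also avoids the backward induction along maximizing indices of [6], and it reaches the limit without first treating the lower limit.

Its ingredients have close precedents. Comparison with a feasible scaled gradient step is the basis of [2, 3, 5]. Lemma 3.2 reduces the line search to a convex-combination rule of the kind used by Ulbrich [7] and by Ahookhosh and Amini [8], and its geometric estimate follows the idea of [7]. Qian, Tao, Pan and Qi [9] also use bounds on consecutive function differences to analyze the rule of [6]. The path-length argument in Lemma 3.3 is classical; see [10, Theorem 6.4.6]. Our two examples are in the spirit of those given for other methods by Wächter and Biegler [11] and by Yuan [12], respectively.

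Section 2 describes the original and the safeguarded method together. Section 3 contains the counterexamples and the convergence proof.

## 2 Algorithms

Let $\|\cdot\|$ be the Euclidean norm, $f=\frac12\|F\|^2$ and $g=\nabla f$. For a fixed $\gamma>0$, the minimum-scaling is $D(x)=\operatorname{diag}(d_1(x),\dots,d_n(x))$, where $d_i=1$ if both $l_i$ and $u_i$ are infinite, and otherwise

$$d_i(x)=\min\{x_i-l_i+\gamma\max\{0,-g_i(x)\},\ u_i-x_i+\gamma\max\{0,g_i(x)\}\}. \tag{2.1}$$

The matrix $D$ is continuous on $\Omega$ and positive definite on $\operatorname{int}\Omega$. The continuous function

$$\chi(x)=\|D(x)^{1/2}g(x)\|$$

vanishes exactly at the stationary points of $f$ on $\Omega$. Directly from (2.1),

$$d_i(x)\le x_i-l_i\ \text{ if } g_i(x)>0,\qquad d_i(x)\le u_i-x_i\ \text{ if } g_i(x)<0. \tag{2.2}$$

The first assumption of [1] asks for (2.2) up to a constant factor, which is thus automatic, and for the following.

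**Assumption 1** $D$ is bounded on $\Omega$.

Our examples satisfy this assumption, and our convergence proof does not need it.

From now on a subscript $k$ denotes evaluation at the iterate $x_k$. Given $\sigma\in[0,1]$, the subproblem is

$$\min\ m_k(p)=g_k^Tp+\tfrac12\|F_k'p\|^2\quad\text{s.t.}\quad \|D_k^{-1/2}p\|\le\Delta_k,\quad x_k+\sigma p\in\Omega. \tag{2.3}$$

**Algorithm 2.1**

**Initialization step** Fix $\beta\in(0,\frac12)$, $\omega\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, an integer $C\ge1$, radii $0<\Delta_0\le\Delta_{\max}<\infty$, and $x_0\in\operatorname{int}\Omega$. Fix safeguard parameters $\sigma\in[0,1]$ and $K\in[0,\infty]$.

**Main step** For $k=0,1,2,\dots$:

(1) Stop if $\chi_k=0$.

(2) Let $p_k$ be any solution of (2.3).

(3) Put $R_k=\max\{f_j\mid \max\{0,k-C\}\le j\le k\}$. Let $\alpha_k$ be the first $\alpha$ among $1,\omega,\omega^2,\dots$ for which $x_k+\alpha p_k\in\operatorname{int}\Omega$ and

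$$f(x_k+\alpha p_k)\le R_k+\beta\alpha g_k^Tp_k, \tag{2.4}$$

$$f(x_k+\alpha p_k)\le f_k+K\alpha|g_k^Tp_k|. \tag{2.5}$$

Put $s_k=\alpha_kp_k$ and $x_{k+1}=x_k+s_k$.

(4) Compute $\rho_k=(R_k-f_{k+1})/(-m_k(s_k))$ and set

$$\Delta_{k+1}=\begin{cases}\gamma_1\Delta_k,&\rho_k<\eta_1,\\ \Delta_k,&\eta_1\le\rho_k<\eta_2,\\ \min\{\gamma_2\Delta_k,\Delta_{\max}\},&\rho_k\ge\eta_2.\end{cases}$$

For $\sigma=0$ and $K=\infty$, the last constraint in (2.3) and the test (2.5) are void. This is the method of [1], which we call the *original method*. The *safeguarded method* has $\sigma>0$ and $K<\infty$. Here $\sigma$ may be arbitrarily small and $K$ arbitrarily large, and $f$ is still allowed to increase when $K>0$.

We have fixed the reading of [1] in four places.

- The stopping tolerance is zero, as an asymptotic statement requires.
- The feasibility test uses $\operatorname{int}\Omega$. In [1] it uses $\Omega$, and the iterates are asserted to be interior.
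- The radius is capped by $\Delta_{\max}$, which [1] introduces but omits from the update formula.
- The predicted reduction is $-m_k(s_k)$. In [1] it is also equated with $f_k-f_{k+1}$, which is valid for affine $F$ but not in general.

The refutation in Example 3.1 depends on none of these choices.

## 3 Global convergence analysis

Write $L=\{x\in\Omega\mid f(x)\le f(x_0)\}$.

**Assumption 2** The level set $L$ is compact.

The second assumption of [1] also requires that the iterates lie in $L$ and that $D$, $g$ and $D^{1/2}F'^TF'D^{1/2}$ be bounded there. These requirements follow from ours. Indeed, $g_k^Tp_k\le m_k(p_k)\le m_k(0)=0$, so (2.4) gives $f_{k+1}\le R_k$ and hence

$$f_{k+1}\le R_{k+1}\le R_k\le f_0. \tag{3.1}$$

The bounds then follow by continuity.

We first show that these assumptions do not suffice for the original method. Both examples satisfy Assumptions 1 and 2, and in both $F$ is $C^\infty$ and $g$ is globally Lipschitz.

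**Example 3.1 (convergence to a nonstationary point)** Let $\sigma=0$, and let all other parameters be arbitrary. Choose $\nu\in(0,\frac12]$ with $2\nu/\gamma+8\nu^2\le\Delta_0^2$, and take

$$F(y,z)=(y-2z,\ z),\qquad \Omega=[\nu,2]\times[-1,2],\qquad x_0=(t_0,t_0),\quad \nu<t_0<2\nu.$$

Then $\chi_k\ge3\nu$ for every $k$, and $x_k\to(\nu,\nu)$.

**Proof** Suppose that $x_k=(t,t)$ with $\nu<t<2\nu$, and that $\Delta_k\ge\Delta_0$. Then

$$f_k=t^2,\qquad g_k=(-t,3t),\qquad d_1(x_k)\ge\min\{\gamma t,1\},\qquad d_2(x_k)\ge1.$$

In particular $\chi_k\ge3\nu$. The unique unconstrained minimizer of $m_k$ is $-x_k$, and

$$\|D_k^{-1/2}x_k\|^2\le t/\gamma+2t^2\le\Delta_0^2.$$

Thus $p_k=-x_k$. For $0<\alpha\le1$,

$$f(x_k+\alpha p_k)=(1-\alpha)^2t^2\le(1-2\beta\alpha)t^2=f_k+\beta\alpha g_k^Tp_k,$$

so (2.4) and (2.5) hold. Hence $\alpha_k$ is the first trial value with $(1-\alpha)t>\nu$. The model is exact, so $\rho_k\ge1$ and $\Delta_{k+1}\ge\Delta_k$. By induction, $x_k=(t_k,t_k)$ with $\nu<t_k<2\nu$ for all $k$.

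Finally, $\alpha_k<1$ and the trial value $\alpha_k/\omega$ was rejected. This gives $\alpha_kt_k\ge\omega(t_k-\nu)$, that is, $t_{k+1}-\nu\le(1-\omega)(t_k-\nu)$. □

The iterates are the same without the cap on the radius, with either formula for the predicted reduction, and with any stopping tolerance below $3\nu$. For all but countably many $t_0$ no trial point lies on the boundary, so the two feasibility tests also agree. Assuming that (1.1) is solvable would not help: $F$ can be altered smoothly away from the diagonal to have a zero in $\operatorname{int}\Omega$, without changing the run.

The example locates the error in [1]. Just before formula (3.19) there, Assumption 1 is used to bound from below the step length to the boundary along $p_k$. But (2.2) concerns only the bounds towards which $-g_k$ points. In the example, the first components of $p_k$ and $-g_k$ have opposite signs, and the step length to the boundary is $1-\nu/t_k\to0$.

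**Example 3.2 (a nonstationary accumulation point without bounds)** Let $\Omega=\mathbf R$, so that $D=1$ and $\sigma$ has no effect. Let $F$ be any $C^\infty$ function with

$$F(x)=3-x^2\ \text{ on }[0,\tfrac12],\qquad F(x)=(1+x)^2\ \text{ on }[1,2],\qquad F(x)=x\ \text{ for }|x|\ge3.$$

Take $K=\infty$, $\beta=\frac1{10}$, $\eta_1=\frac34$, $\gamma_1=\frac12$, $\gamma_2=2$, $\Delta_0=2$ and $x_0=\frac{11}{10}$. The other parameters are arbitrary. With $t_j=2^{-j}/10$ we have

$$x_{2j}=1+t_j,\quad\Delta_{2j}=2,\qquad x_{2j+1}=t_{j+1},\quad\Delta_{2j+1}=1.$$

In particular $\chi_{2j}=2(2+t_j)^3>16$ for all $j$.

**Proof** We use induction, noting that $8<f(1+t)<10$ and $4<f(t)<\frac92$ for $0<t\le\frac1{10}$.

For $k=2j$, the Newton step $-1-t_j/2$ lies in the trust region, so it equals $p_k$. It leads to $t_{j+1}$, with $-g_kp_k=2f_k$ and $-m_k(p_k)=f_k$. Since $f(t_{j+1})<\frac92<\frac45f_k$, the full step is accepted. Also $\rho_k<(10-4)/8=\eta_1$, so the radius becomes $1$.

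For $k=2j+1$, write $t=t_{j+1}$. The Newton step $(3-t^2)/(2t)$ exceeds $1$, so $p_k=1$ and $0<-m_k(p_k)\le-g_kp_k<6t$. Since $C\ge1$ and $f'\ge16$ on $[1,2]$,

$$R_k-f(1+t)\ge f(1+2t)-f(1+t)\ge16t.$$

So the full step is accepted, $\rho_k>1$, and the radius returns to $2$. □

We turn to the positive results. Assumption 2 is in force from here on, and we write

$$r_k=\min\{\Delta_k,1\},\qquad \delta_k=-g_k^Ts_k\ge0.$$

**Lemma 3.1** There are constants $\tau,M>0$ such that, for every $k$,

$$-g_k^Tp_k\ge-m_k(p_k)\ge\tau\chi_k^2r_k,\qquad \|p_k\|\le Mr_k. \tag{3.2}$$

**Proof** Let $N>0$ bound $\|D\|$, $\|g\|$, $\chi$ and $\|F'D^{1/2}\|^2$ on $L$. Put $t=r_k/N$ and $q=-tD_kg_k$. Then $\|D_k^{-1/2}q\|=t\chi_k\le\Delta_k$. Each $q_i$ has the sign of $-g_i(x_k)$ and satisfies $|q_i|\le d_i(x_k)$, so $x_k+q\in\Omega$ by (2.2). Since $\Omega$ is convex, $q$ is feasible for (2.3). Therefore

$$g_k^Tp_k\le m_k(p_k)\le m_k(q)\le-t\chi_k^2+\tfrac12t^2N\chi_k^2\le-\frac{\chi_k^2r_k}{2N}.$$

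Also $\|p_k\|\le\sqrt N\Delta_k\le\sqrt N\max\{1,\Delta_{\max}\}\,r_k$. □

The last line is our only use of $\Delta_{\max}$. If $\Omega$ is bounded and $\sigma>0$, the cap may be dropped, since $\|p_k\|\le\operatorname{diam}(\Omega)/\sigma$ then covers the case $\Delta_k>1$.

The lemma shows that the algorithm is well defined. If $\chi_k>0$, then $p_k$ is a descent direction at an interior point, so every sufficiently small $\alpha$ passes step (3). By convexity, $m_k(s_k)\le\alpha_km_k(p_k)<0$, and so

$$0<-m_k(s_k)\le\delta_k. \tag{3.3}$$

A finite run ends at a stationary point, so from now on we consider only infinite runs.

**Lemma 3.2** If there is $\kappa\in[0,\infty)$ such that

$$f_{k+1}\le f_k+\kappa\delta_k\quad\text{for all }k, \tag{3.4}$$

then $\sum_k\delta_k<\infty$.

**Proof** Let $\mu=\beta/(\beta+\kappa)$. Average $f_{j+1}\le f_j+\kappa\delta_j$ and $f_{j+1}\le R_j-\beta\delta_j$ with weights $\mu$ and $1-\mu$. The terms in $\delta_j$ cancel, leaving $f_{j+1}\le\mu f_j+(1-\mu)R_j$. For $j\ge k$ we have $R_j\le R_k$, and hence

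$$R_k-f_{j+1}\ge\mu(R_k-f_j).$$

Since $R_k-f_{k+1}\ge\beta\delta_k$, each of $f_{k+1},\dots,f_{k+C+1}$ is at most $R_k-\mu^C\beta\delta_k$. Their maximum is $R_{k+C+1}$, so

$$\mu^C\beta\delta_k\le R_k-R_{k+C+1}.$$

Summing over $k$ and using $0\le R_k\le f_0$ gives $\mu^C\beta\sum_k\delta_k\le(C+1)f_0$. □

**Lemma 3.3** If $\sigma>0$ and $\sum_k\delta_k<\infty$, then $\chi_k\to0$.

**Proof** Otherwise there is an accumulation point $x_*$ with $\chi(x_*)>0$. Choose $h,\varepsilon>0$ such that $\chi\ge\varepsilon$ on $B=\{x\in\Omega\mid\|x-x_*\|<2h\}$, and put $c=\tau\varepsilon^2/M$. By (3.2),

$$-g_k^Tp_k\ge c\|p_k\|\quad\text{and}\quad\delta_k\ge c\|s_k\|\qquad\text{whenever }x_k\in B. \tag{3.5}$$

Take $k_0$ with $\|x_{k_0}-x_*\|<h$ and $\sum_{k\ge k_0}\delta_k<ch$. If $x_{k_0},\dots,x_k\in B$, then (3.5) gives $\|x_{k+1}-x_{k_0}\|<h$, so $x_{k+1}\in B$. Thus $x_k\in B$ for all $k\ge k_0$, and $s_k\to0$.

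Let $\eta=\max\{\beta,\eta_1\}<1$. Since $g$ is uniformly continuous on bounded subsets of $\Omega$, there is $b>0$ such that $\|g(y)-g(x)\|\le(1-\eta)c$ whenever $x\in B$, $y\in\Omega$ and $\|y-x\|\le b$. For $k\ge k_0$ and $\alpha>0$, the mean value theorem and (3.5) give

$$f(x_k+\alpha p_k)\le f_k+\eta\alpha g_k^Tp_k\qquad\text{if }x_k+\alpha p_k\in\Omega\text{ and }\alpha\|p_k\|\le b. \tag{3.6}$$

This inequality bounds both the step lengths and the radii from below.

First, let $a=\min\{\sigma,b/M\}$ and $k\ge k_0$. If $0<\alpha<a$, then $x_k+\alpha p_k$ is interior, because $x_k$ is interior and $x_k+\sigma p_k\in\Omega$. By (3.6), this $\alpha$ also satisfies (2.4) and (2.5). Hence $\alpha_k\ge\omega a$.

Second, $\|s_k\|\le b$ for large $k$. Then (3.6) with $\alpha=\alpha_k$ gives $R_k-f_{k+1}\ge\eta\delta_k$, so $\rho_k\ge\eta_1$ by (3.3). The radius is therefore reduced only finitely often, and $\inf_jr_j>0$.

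Now (3.2) gives $\delta_k\ge\omega a\tau\varepsilon^2\inf_jr_j>0$ for all $k\ge k_0$, which contradicts summability. □

**Theorem 3.1** Let Assumption 2 hold, and let $\{x_k\}$ be generated by Algorithm 2.1 with $\sigma>0$ and any $K\in[0,\infty]$. Then

$$\liminf_{k\to\infty}\|D_k^{1/2}g_k\|=0. \tag{3.7}$$

**Proof** Otherwise $\inf_k\chi_k>0$, and (3.2) gives a constant $c>0$ with $\delta_k\ge c\|s_k\|$ for all $k$. Let $G$ bound $\|g\|$ on the convex hull of $L$, a compact subset of $\Omega$. Then $f_{k+1}-f_k\le G\|s_k\|\le(G/c)\delta_k$. Lemmas 3.2 and 3.3 give $\chi_k\to0$, a contradiction. □

**Theorem 3.2** Let Assumption 2 hold, and let $\{x_k\}$ be generated by Algorithm 2.1 with $\sigma>0$. Suppose that either

(a) $K<\infty$, or

(b) $F'$ is nonsingular on $L$ and $g$ is Lipschitz on the convex hull of $L$.

Then

$$\lim_{k\to\infty}\|D_k^{1/2}g_k\|=0. \tag{3.8}$$

In particular, every accumulation point is stationary.

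**Proof** By Lemmas 3.2 and 3.3 it suffices to verify (3.4). In case (a), this is (2.5) with $\kappa=K$.

In case (b), let $\Lambda$ be the Lipschitz constant, and let $\zeta>0$ be a lower bound for the singular values of $F'$ on $L$. Since $m_k(s_k)<0$, we have $\zeta^2\|s_k\|^2\le\|F_k's_k\|^2\le2\delta_k$. Hence

$$f_{k+1}-f_k\le-\delta_k+\tfrac12\Lambda\|s_k\|^2\le(\Lambda/\zeta^2)\delta_k.\qquad\square$$

Finally, we return to the original method and take as a hypothesis the bound that [1] incorrectly deduces.

**Corollary 3.1** Let Assumption 2 hold, and let $\{x_k\}$ be generated by Algorithm 2.1 with $\sigma=0$ and $K=\infty$. Suppose there is $\bar\sigma\in(0,1]$ with $x_k+\bar\sigma p_k\in\Omega$ for all $k$. Then (3.7) holds. If condition (b) of Theorem 3.2 also holds, then so does (3.8).

**Proof** Each $p_k$ also solves (2.3) with $\sigma=\bar\sigma$. The sequence is therefore a run of Algorithm 2.1 with that parameter, and Theorems 3.1 and 3.2 apply. □

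Neither extra hypothesis of the corollary can be deleted. Example 3.1 satisfies (b) but admits no $\bar\sigma$, and it violates (3.7). Example 3.2 admits $\bar\sigma=1$ but has $F'(0)=0$, and it violates (3.8).
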